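\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acr}{{\tt ACR}}
\newcommand{\vdp}{V^{\tt dp}}

\title[Multiunit prophet asymptotics via the single-unit value]
{Multiunit I.I.D. Prophet Asymptotics via the Single-Unit Value: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the online selection of at most $k$ out of $n$ i.i.d.\ nonnegative
rewards, where $k$ and the reward distribution are fixed and $n\to\infty$. For
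distributions that satisfy the extreme value condition, Kong and Murthy expressed
the limiting ratio between the optimal online reward and the prophet's reward in
terms of $k$ and the extreme value index $\gamma$. We give a short proof of their
theorem whenever the ratio is defined, that is, whenever the mean is finite. This
includes the boundary case $\gamma=1$ with finite mean, which the original proof
does not treat. The idea is to measure all rewards in units of the optimal
single-unit value. For $0<\gamma<1$, fixed multiples of that value nearly solve the
multiunit Bellman equation, and nonexpansiveness of the Bellman operator settles all
inventory levels in one step. Under the same assumptions, we also show that the
limiting ratio is at least $1-(9+\log k)/(8k)$ for every $k\ge1$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A prophet inequality measures how much is lost by having to decide before the future
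is known. In the multiunit i.i.d.\ version, $n$ independent nonnegative rewards with
a known common distribution $F$ are revealed one by one. Each must be kept or
discarded on the spot, and at most $k$ can be kept. The benchmark is a prophet who
collects the $k$ largest. The same model describes the welfare obtained by posting
prices for $k$ identical items to a stream of $n$ buyers.

This paper concerns large markets, in which $F$ and $k$ stay fixed while $n$ grows.
Our purpose is to give a short proof of the formula of Kong and
Murthy~\cite[Theorem~3.1]{KM} for the limiting ratio between the best online reward
and the prophet's reward.

\subsection{Known guarantees in the i.i.d.\ setting}
For $k=1$, the best guarantee over all $F$ and $n$ is about $0.745$;
see~\cite{HK,CFHOV}. Kennedy and Kertz~\cite{KK} found the large-market ratio for
$k=1$ under the extreme value condition, and Livanos and Mehta~\cite{LM} rederived it
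together with its analogue for minimization. Fixed-threshold policies in large
markets are studied in~\cite{CPV}.

For several units, closely related results appear in dynamic pricing. McAfee and
te~Velde~\cite{MV} solved the continuous-time problem with constant demand
elasticity. Their value function is a function of time multiplied by a function of
inventory, and the second factor obeys, up to a constant, the recursion
\eqref{eq:v} below. Abdallah and Reed~\cite{AR1,AR2} obtained large-market
asymptotics for continuous-time pricing in the extreme value domains of attraction.
Ekbatani~\cite{Ek} treats discrete-time pricing with Pareto valuations. The
multiunit prophet ratio itself is due to Kong and Murthy~\cite{KM}, and theirs is
the only earlier proof for general $k$ that we know of.

\subsection{Results on the asymptotic competitive ratio}
Throughout this subsection, $F$ has finite mean and satisfies the extreme value
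condition with index $\gamma$.

\subsubsection{A short proof of the characterization}
The main case is $0<\gamma<1$. There, the proof in~\cite{KM} divides the value
function by the quantile $F^{\leftarrow}(1-1/n)$, which is first regularized by the
Smooth Variation Theorem. It then proceeds by induction on the inventory. At each
level it shows that the normalized marginal value stays away from zero and analyzes
the drift of a nonlinear recursion. The prophet is handled through uniform spacings,
Potter bounds and uniform integrability, in each of the three domains of attraction.
The case $\gamma=0$ also uses an analysis of the certainty-equivalent heuristic.

We divide instead by the optimal single-unit value $s_n$. Its increments are known
exactly: $s_{n+1}-s_n=\E(X-s_n)^+$. For the constants $v_j$ in the theorem, the
vector $(v_js_n)_{j\le k}$ then satisfies the Bellman equation up to an error
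$o(s_{n+1}-s_n)$. The Bellman operator does not enlarge errors, so they add up to
$o(s_n)$. This replaces the smoothing, the induction, the bound on marginal values
and the drift analysis. The prophet's reward follows from the Poisson limit of the
binomial distribution and bounded convergence. Each remaining case, including
$\gamma=1$, takes one chain of inequalities.

\subsubsection{An explicit worst-case bound}
The formula leads to the guarantee $1-(1+\varepsilon)\frac{\log k}{8k}$ for large
$k$ in~\cite[Corollary~3.3]{KM}. We recover it in the form
$1-\frac{9+\log k}{8k}$, valid for every $k\ge1$. This addition is not needed for
the main proof.

\subsubsection{A discussion of the ingredients}
The only results we import are classical tail estimates, stated in
Section~\ref{sec:prelim}. Several ideas are borrowed. For $0<\gamma<1$, our
single-unit estimate (Lemma~\ref{lem:single}) is equivalent to a result of Kennedy
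and Kertz~\cite{KK}; we include a proof. The product form of the approximate solution
is that of~\cite{MV}. Controlling a value function by its Bellman residuals is
standard in approximate dynamic programming~\cite{BT}, and the bound
\eqref{eq:upper} on the prophet is familiar from threshold arguments such
as~\cite{SC}. Our contribution is to take $s_n$ as the time factor, which lets these
ideas apply directly to the discrete problem with a general regularly varying tail.

\subsubsection*{Paper organization}
Section~\ref{sec:prelim} collects the facts on tails and Section~\ref{sec:acr} states
the results. Section~\ref{sec:key} proves the three estimates behind the theorem, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:thm} combines the
estimates, and Appendix~\ref{app:cor} proves the explicit bound.

\section{Preliminaries from Extreme Value Theory}\label{sec:prelim}

Let $X\ge0$ have distribution function $F$, tail $\bar F=1-F$ and right endpoint
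$x^*\le\infty$.

\begin{definition}[Extreme value condition]
We say that $F$ satisfies the extreme value condition with index $\gamma\in\R$, and
write $F\in\mathcal D_\gamma$, if there are $a_n>0$ and $b_n\in\R$ such that
\[
F^n(a_nx+b_n)\longrightarrow\exp\bigl(-(1+\gamma x)^{-1/\gamma}\bigr)
\qquad\text{whenever }1+\gamma x>0 .
\]
For $\gamma=0$ the limit is read as $\exp(-e^{-x})$.
\end{definition}

Up to location and scale, these are all the nondegenerate limit laws of normalized
maxima~\cite{Gn}. We use two textbook facts about $F\in\mathcal D_\gamma$.
\begin{itemize}
\item[(a)] \emph{Tail behavior} (\cite[Theorem~1.2.1]{dHF},
\cite[Corollary~3.3.32]{EKM}). If $\gamma<0$, then $x^*<\infty$. If $\gamma>0$, then
$x^*=\infty$ and $\bar F(xy)/\bar F(x)\to y^{-1/\gamma}$ as $x\to\infty$, for every
$y>0$. If $\gamma=0$ and $x^*=\infty$, this ratio tends to $0$ for every $y>1$.
\item[(b)] \emph{Karamata's theorem} (\cite[Theorem~B.1.5]{dHF}). If $\gamma>0$ and
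$\E X<\infty$, then $\gamma\le1$ and
$x\bar F(x)\big/\int_x^\infty\bar F(u)\,du\to1/\gamma-1$ as $x\to\infty$.
\end{itemize}

When $\E X<\infty$, put $R(t):=\E(X-t)^+=\int_t^\infty\bar F(u)\,du$. This function
is Lipschitz, is positive for $t<x^*$, and has derivative $-\bar F$ almost everywhere.

\begin{lemma}\label{lem:tail}
Let $F\in\mathcal D_\gamma$ have finite mean and $x^*=\infty$, so that
$0\le\gamma\le1$. Set $\beta:=1/\gamma-1\in[0,\infty]$. Then, as $x\to\infty$,
\[
\rho(x):=\frac{x\bar F(x)}{R(x)}\longrightarrow\beta .
\]
If $\gamma>0$, then also $R(xy)/R(x)\to y^{-\beta}$ for every $y>0$.
\end{lemma}

\begin{proof}
For $\gamma>0$, the first claim is (b), and the second follows from
$\log\frac{R(xy)}{R(x)}=-\int_x^{xy}\rho(t)\frac{dt}{t}$. For $\gamma=0$, (a) gives
$\bar F(2x)\le\bar F(x)/4$ for all large $x$. By iteration,
$\bar F(xy)/\bar F(x)\le4y^{-2}$ for such $x$ and all $y\ge1$. Hence
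$1/\rho(x)=\int_1^\infty\bar F(xy)/\bar F(x)\,dy\to0$ by dominated convergence.
\end{proof}

\section{Optimal Asymptotic Competitive Ratio}\label{sec:acr}

Write $\vdp(n,j)$ for the largest expected reward of an online policy that faces $n$
arrivals and may keep $j$ of them. Comparing the two possible decisions on the first
arrival gives the Bellman equation
\begin{equation}\label{eq:bellman}
\vdp(n+1,j)=\E\max\bigl\{\vdp(n,j),\;X+\vdp(n,j-1)\bigr\},\qquad j\ge1,
\end{equation}
with $\vdp(0,j)=\vdp(n,0)=0$. Let $\mu_{n,k}$ be the expected sum of the $k$ largest
of $X_1,\dots,X_n$. Then $\vdp(n,k)\le\mu_{n,k}$, and the asymptotic competitive
ratio is
\[
\acr_k(F):=\lim_{n\to\infty}\frac{\vdp(n,k)}{\mu_{n,k}} .
\]

\subsection{The characterization}

\begin{theorem}[Kong and Murthy~\cite{KM}]\label{thm:main}
Let $F\in\mathcal D_\gamma$ be a distribution on $[0,\infty)$ with finite mean, and
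let $k\ge1$. Then the limit $\acr_k(F)$ exists, and
\[
\acr_k(F)=
\begin{cases}
(1-\gamma)^{1-\gamma}\,\dfrac{v_k\,\Gamma(k)}{\Gamma(k+1-\gamma)},
   &\text{if }0<\gamma<1,\\[3mm]
1,&\text{otherwise.}
\end{cases}
\]
Here $v_1=1$ and, for $j>1$, $v_j-v_{j-1}$ is the unique positive root of
$x^{1/\gamma}+v_{j-1}x^{1/\gamma-1}=1$.
\end{theorem}

For $0<\gamma<1$, set $v_0:=0$ and $z_j:=v_j-v_{j-1}$. The defining equation reads
$x^\beta(x+v_{j-1})=1$, whose left side increases from $0$ to $\infty$. So the root
is indeed unique, and
\begin{equation}\label{eq:v}
z_j>0\quad\text{and}\quad v_j=z_j^{-\beta}\qquad\text{for all }j\ge1 .
\end{equation}

\begin{remark}
The statement in~\cite{KM} does not mention the mean. If $\E X=\infty$, then
$\vdp(n,k)=\mu_{n,k}=\infty$ for $n\ge k$, so the ratio is undefined and the value
$1$ can only be a convention. The mean is always finite for $\gamma<1$, which is the
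range treated by the proof in~\cite{KM}, and always infinite for $\gamma>1$. For
$\gamma=1$ it can be finite, as with $\bar F(x)=e/(x\log^2x)$ on $[e,\infty)$. Our
proof covers this case too.
\end{remark}

\subsection{An explicit bound in terms of $k$}

\begin{corollary}\label{cor:k}
Under the assumptions of Theorem~\ref{thm:main}, for every $k\ge1$,
\[
\acr_k(F)\ge1-\frac{9+\log k}{8k}.
\]
If $\gamma=1/2$, then $\acr_k(F)=1-\frac{\log k}{8k}+O(1/k)$ as $k\to\infty$.
\end{corollary}

In particular, $\acr_k(F)\ge1-(1+\varepsilon)\frac{\log k}{8k}$ once
$k\ge e^{9/\varepsilon}$. This is \cite[Corollary~3.3]{KM}, with an explicit
threshold that does not depend on $\gamma$.

\section{Key Ingredients in the Proof}\label{sec:key}

In this section $F\in\mathcal D_\gamma$ has finite mean, $k$ is fixed, and
$s_n:=\vdp(n,1)$. By \eqref{eq:bellman},
\begin{equation}\label{eq:s}
s_0=0,\qquad s_{n+1}=s_n+R(s_n).
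\end{equation}
The sequence $s_n$ is nondecreasing and at most $x^*$, and a finite limit must be a
zero of $R$. Therefore $s_n\uparrow x^*$.

\subsection{The single-unit value}

\begin{lemma}\label{lem:single}
If $x^*=\infty$, then $nR(s_n)/s_n\to\gamma$.
\end{lemma}

\begin{proof}
The interval $I_n=[s_n,s_{n+1}]$ has length $R(s_n)$. On it,
\[
R(s_n)\ge R(x)\ge R(s_n)-\bar F(s_n)R(s_n)=F(s_n)R(s_n).
\]
Since $F(s_n)\to1$, it follows that $\int_{I_n}dx/R(x)\to1$. The function $x/R(x)$
is locally Lipschitz, with derivative $(1+\rho(x))/R(x)$ almost everywhere. By
Lemma~\ref{lem:tail},
\[
\frac{s_{n+1}}{R(s_{n+1})}-\frac{s_n}{R(s_n)}
=\int_{I_n}\frac{1+\rho(x)}{R(x)}\,dx\longrightarrow1+\beta=\frac1\gamma\in[1,\infty].
\]
Averaging these increments gives $s_n/(nR(s_n))\to1/\gamma$.
\end{proof}

\subsection{The optimal value function}

\begin{proposition}\label{prop:dp}
If $0<\gamma<1$, then $\vdp(n,k)/s_n\to v_k$.
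\end{proposition}

\begin{proof}
For $w=(w_0,\dots,w_k)\in\R^{k+1}$, define $(Tw)_0:=0$ and
\[
(Tw)_j:=\E\max\{w_j,\;X+w_{j-1}\}=w_j+R(w_j-w_{j-1}),\qquad1\le j\le k .
\]
The first expression shows that $\|Tw-Tw'\|\le\|w-w'\|$ in the maximum norm. By
\eqref{eq:bellman}, the vectors $V_n:=(\vdp(n,j))_{0\le j\le k}$ satisfy $V_0=0$ and
$V_{n+1}=TV_n$.

We compare $V_n$ with $s_nv$, where $v=(v_0,\dots,v_k)$. By \eqref{eq:s}, for
$1\le j\le k$,
\[
\bigl(T(s_nv)-s_{n+1}v\bigr)_j=R(z_js_n)-v_jR(s_n)
=\Bigl(\frac{R(z_js_n)}{R(s_n)}-v_j\Bigr)(s_{n+1}-s_n).
\]
The first factor on the right tends to $z_j^{-\beta}-v_j=0$, by Lemma~\ref{lem:tail}
and \eqref{eq:v}. Hence there are numbers $\delta_n\to0$ with
\[
\|V_{n+1}-s_{n+1}v\|\le\|TV_n-T(s_nv)\|+\|T(s_nv)-s_{n+1}v\|
\le\|V_n-s_nv\|+\delta_n(s_{n+1}-s_n).
\]
Summing, and using $s_n\to\infty$, we get
$\|V_n-s_nv\|\le\sum_{i<n}\delta_i(s_{i+1}-s_i)=o(s_n)$.
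\end{proof}

\subsection{The prophet's reward}

Let $N_n(x)$ count the rewards among $X_1,\dots,X_n$ that exceed $x$. It is binomial
with parameters $n$ and $\bar F(x)$. The $k$ largest rewards sum to
$\int_0^\infty\min\{k,N_n(x)\}\,dx$, and $\int_t^\infty\E N_n(x)\,dx=nR(t)$. So, for
every $t\ge0$,
\begin{equation}\label{eq:layer}
0\le\mu_{n,k}-\int_0^t\E\min\{k,N_n(x)\}\,dx\le nR(t),
\end{equation}
and in particular
\begin{equation}\label{eq:upper}
\mu_{n,k}\le kt+nR(t).
\end{equation}

\begin{proposition}\label{prop:prophet}
If $0<\gamma<1$, then
$\mu_{n,k}/s_n\to(1-\gamma)^{\gamma-1}\,\Gamma(k+1-\gamma)/\Gamma(k)$.
\end{proposition}

\begin{proof}
By fact (a) and Lemmas~\ref{lem:tail} and~\ref{lem:single}, for every $y>0$,
\[
n\bar F(ys_n)=\frac{\bar F(ys_n)}{\bar F(s_n)}\cdot\rho(s_n)\cdot\frac{nR(s_n)}{s_n}
\longrightarrow y^{-1/\gamma}\beta\gamma=(1-\gamma)y^{-1/\gamma}=:\lambda(y).
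\]
Thus $N_n(ys_n)$ converges in law to $\Pi_{\lambda(y)}$, where $\Pi_\lambda$ is
Poisson with mean $\lambda$. Take $t=Ms_n$ in \eqref{eq:layer}, divide by $s_n$ and
substitute $x=ys_n$. The integrand is at most $k$, so the integral over $[0,M]$
converges by bounded convergence. The error bound $nR(Ms_n)/s_n$ tends to
$\gamma M^{-\beta}$. Letting $M\to\infty$ gives
\[
\frac{\mu_{n,k}}{s_n}\longrightarrow\int_0^\infty\E\min\{k,\Pi_{\lambda(y)}\}\,dy .
\]

To evaluate the integral, let $G$ be the $k$th arrival time of a unit-rate Poisson
process, which has the Gamma$(k,1)$ law. Then
$\E\min\{k,\Pi_\lambda\}=\E\min\{\lambda,G\}$, since both sides vanish at
$\lambda=0$ and have derivative $P(\Pi_\lambda<k)=P(G>\lambda)$. The function
$\lambda(y)$ crosses the level $G$ at $y_0=((1-\gamma)/G)^\gamma$, so
\[
\int_0^\infty\min\{\lambda(y),G\}\,dy=Gy_0+\frac{Gy_0}{\beta}
=(1-\gamma)^{\gamma-1}G^{1-\gamma}.
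\]
Take expectations and use $\E G^{1-\gamma}=\Gamma(k+1-\gamma)/\Gamma(k)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The constants $v_k$ have a direct meaning. For $0<\gamma<1$,
Proposition~\ref{prop:dp} says that in a large market $k$ units are worth $v_k$ times
as much as one. Its proof uses the tail only through $s_n\to\infty$ and the $k$
limits $R(z_jx)/R(x)\to v_j$, and it comes with an error bound. For example, if
$\bar F(x)=x^{-1/\gamma}$ on $[1,\infty)$, the residual is zero for all large $n$.
In that case $\vdp(n,k)=v_k\vdp(n,1)+O(1)$ for fixed $k$ and $\gamma$.

The analysis in~\cite{KM} also gives second-order expansions for $\gamma\le0$, the
large-$k$ expansion for each $\gamma\in(0,1)$, and results on the
certainty-equivalent heuristic. The characterization of $\acr_k(F)$ does not require
them, and we have not reproved them.

\appendix

\section{Proofs of results in Section~\ref{sec:acr}}

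\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\subsubsection*{Step 1: $0<\gamma<1$}
Divide the limit in Proposition~\ref{prop:dp} by the limit in
Proposition~\ref{prop:prophet}.

\subsubsection*{Step 2: $\gamma\le0$}
Let $m=\lfloor n/k\rfloor$. Running the optimal single-unit rule on $k$ disjoint
blocks of $m$ arrivals shows that $\vdp(n,k)\ge ks_m$. If $x^*<\infty$, then
\[
ks_m\le\vdp(n,k)\le\mu_{n,k}\le kx^*,
\]
and $s_m\to x^*$, which is positive because $F$ is nondegenerate. If $x^*=\infty$,
then $\gamma=0$, and Lemma~\ref{lem:single} gives $mR(s_m)=o(s_m)$. Since
$n\le k(m+1)$, the bound \eqref{eq:upper} yields
\[
ks_m\le\vdp(n,k)\le\mu_{n,k}\le ks_m+nR(s_m)=(k+o(1))s_m .
\]
In both cases the ratio tends to $1$.

\subsubsection*{Step 3: $\gamma\ge1$}
The mean is finite, so $\gamma=1$ and $\beta=0$. For every $\varepsilon>0$,
Lemmas~\ref{lem:tail} and~\ref{lem:single} give $nR(\varepsilon s_n)/s_n\to1$. By
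\eqref{eq:upper},
\[
s_n\le\vdp(n,k)\le\mu_{n,k}\le k\varepsilon s_n+nR(\varepsilon s_n)
=(1+k\varepsilon+o(1))s_n .
\]
As $\varepsilon$ is arbitrary, the ratio tends to $1$.\qed

\subsection{Proof of Corollary~\ref{cor:k}}\label{app:cor}
We may assume $0<\gamma<1$. Put $\theta:=1-\gamma$ and $c_j:=\theta^\theta v_j$. With
$G$ as in Proposition~\ref{prop:prophet}, Theorem~\ref{thm:main} and Jensen's
inequality give
\begin{equation}\label{eq:jensen}
\acr_k(F)=\frac{c_k}{\E G^\theta}\ge\frac{c_k}{k^\theta}.
\end{equation}
By \eqref{eq:v}, $v_j^\gamma z_j^\theta=1$. The weighted arithmetic--geometric mean
inequality therefore yields
\[
\gamma c_j+j(c_j-c_{j-1})
\ge c_j^\gamma\Bigl(\frac{j(c_j-c_{j-1})}{\theta}\Bigr)^\theta=j^\theta .
\]
(With equality, this is the recursion for the certainty-equivalent heuristic
in~\cite{KM}, up to a constant factor.) Writing $d_j:=(j^\theta-c_j)^+$, we obtain
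\[
(j+\gamma)d_j\le jd_{j-1}+j^\theta e_j,\qquad
e_j:=j\bigl[1-(1-1/j)^\theta\bigr]-\theta\ge0 .
\]
Here $e_1=\gamma$. The power series of $1-(1-x)^\theta$ begins with
$\theta x+\frac{\theta\gamma}{2}x^2$ and has positive decreasing coefficients, so
$e_j\le\frac{\theta\gamma}{2(j-1)}$ for $j\ge2$. Bernoulli's inequality gives
$(j+1)^\gamma\le j^{-\theta}(j+\gamma)$, and hence
\[
(j+1)^\gamma d_j\le j^\gamma d_{j-1}+e_j .
\]
Sum over $1\le j\le k$, using $d_0=0$ and $\theta\gamma\le1/4$:
\[
k^\gamma d_k\le\gamma+\frac{\theta\gamma}{2}\sum_{j=1}^{k-1}\frac1j
\le\frac{9+\log k}{8}.
\]
By \eqref{eq:jensen}, $\acr_k(F)\ge1-k^\gamma d_k/k$, which proves the first claim.

For $\gamma=1/2$, \eqref{eq:v} reads $v_{j-1}=v_j-1/v_j$. Squaring and summing gives
$v_k^2=2k-\sum_{j\le k}v_j^{-2}$. Thus $v_j^2\le2j$ for all $j$, and in turn
$v_k^2\le2k-\frac12\log k$. It follows that
$c_k=v_k/\sqrt2\le\sqrt k\,\bigl(1-\frac{\log k}{8k}\bigr)$. Stirling's formula gives
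$\E G^{1/2}=\sqrt k\,(1+O(1/k))$, so the equality in \eqref{eq:jensen} shows that
$\acr_k(F)\le1-\frac{\log k}{8k}+O(1/k)$. Together with the first claim, this proves
the second.\qed

\end{document}
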